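# What the Memory of SABRINA Learns from the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The stochastic Majorization-Minimization (MM) algorithm SABRINA avoids inverting its $N\times N$ majorant metric by searching in a small subspace, typically the plane spanned by the noisy gradient and the previous step. We ask which direction this plane produces when the stepsize is small. We prove that a weak isotropic gradient noise drives it to the full MM direction, that is, to the Newton direction when the metric is the Hessian. The algorithm then attains the convergence exponent of the full-space method, up to a relative loss of the order of the noise variance. The effect is caused by the noise. When the stepsize $\gamma$ and the amplitude $C$ of a non-degenerate relative noise tend to zero, the iterates follow the full MM flow for every metric and initialization if and only if $C^2/\gamma\to+\infty$ and the noise is isotropic in the hyperplane orthogonal to the gradient. In particular, the conclusion fails with exact gradients.

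**Keywords** Stochastic optimization, Majorization-Minimization, memory gradient, Newton flow, noise-induced drift.

## 1 Introduction

The problem under study is

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x),\tag{1}$$

with $N\ge3$ and $F$ smooth and coercive. A quadratic MM method bounds $F$ from above by a quadratic function with curvature matrix $A(x)$, and moves along $-A(x)^{-1}\nabla F(x)$. Subspace MM methods [3] avoid this linear system by minimizing the majorant over a few directions only. A standard choice is the memory gradient plane [9], spanned by the gradient and the last displacement.

Chouzenoux and Fest [2] extended these methods to noisy gradients, under the name SABRINA. They damp the steps by a vanishing stepsize, and they build the subspace from the noisy gradient itself. The memory gradient version, SABRINA-MG, performs best in their experiments. Their analysis, however, only uses the fact that the subspace contains the noisy gradient, so it gives the same guarantees with or without memory.

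This leaves a natural question: *once the stepsize is small, what does the memory hold?* One could expect it to hold nothing useful. Successive gradients are then almost equal, and their differences, on which conjugate gradient methods rely, are dominated by noise. We show that this noise can make the memory solve the very linear system that the subspace was introduced to avoid. Our contributions are:

- a non-asymptotic bound between the SABRINA-MG step and the full MM step under nearly isotropic noise, for any initial memory and without convexity;
- a convergence rate governed by the conditioning of $F$ relative to its majorant metric;
- a necessary and sufficient condition, on the size and the shape of the noise, for the iterates to follow the full MM flow.

Section 2 recalls the algorithm. Section 3 contains the assumptions and three lemmas. The main results are Theorem 1 (Section 4.2), Theorem 2 (Section 4.3), and Theorem 3 with Corollary 2 (Section 4.4). Section 5 treats an explicit example and Section 6 concludes.

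## 2 Background and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm and $\preceq$ for the Loewner order. For $A$ positive definite, $\|u\|_A^2=u^\top Au$, and an $A$-projection is an orthogonal projection for this norm. We set $F^*=\min F$ and $\mathcal L=\{x: F(x)\le F(x_0)\}$.

The notations $u=O(v)$ and $\|u\|\lesssim v$ mean $\|u\|\le Kv$ for a deterministic constant $K$, and $u\asymp v$ means $u\lesssim v\lesssim u$. Unless stated otherwise, constants depend only on $F$, $A(\cdot)$, $x_0$ and the number $\theta$ of Assumption 4. They do not depend on the iteration, the stepsizes, the initial memory, or the noise parameters $C$ and $\delta$. "Small" means smaller than a suitable positive constant.

### 2.2 Quadratic MM step and MM flow

A majorant metric for $F$ is a family of symmetric positive definite matrices $A(x)$ such that

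$$(\forall x,u\in\mathbb R^N)\quad F(x+u)\le F(x)+\nabla F(x)^\top u+\tfrac12\|u\|^2_{A(x)}.\tag{2}$$

The right-hand side is minimal at $u=-A(x)^{-1}\nabla F(x)$. Damping this step leads to the *MM flow*

$$\dot X=-A(X)^{-1}\nabla F(X),\qquad X(0)=x_0.\tag{3}$$

### 2.3 SABRINA with the memory gradient subspace

Let $x_0$ and an initial memory $d_{-1}$, possibly zero, be given. With $A_k=A(x_k)$, SABRINA-MG reads

$$g_k=\nabla F(x_k)+e_k,\qquad d_k=\underset{d\in\operatorname{span}\{g_k,d_{k-1}\}}{\operatorname{argmin}}\ \tfrac12\|d\|_{A_k}^2-g_k^\top d,\qquad x_{k+1}=x_k-\gamma_kd_k.\tag{4}$$

Thus $d_k$ is the $A_k$-projection of $A_k^{-1}g_k$ on the search space. We compare it with the exact full-space direction $n_k=A_k^{-1}\nabla F(x_k)$, and define

$$\mathcal E_k=\frac{\|d_k-n_k\|^2_{A_k}}{\|\nabla F(x_k)\|^2},\qquad b_k=\frac{\nabla F(x_k)}{\|\nabla F(x_k)\|},\qquad \Pi_k=I-b_kb_k^\top .$$

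Under the assumptions below, the iterates stop if they hit a stationary point, and we then set $\mathcal E_k=0$. For a constant stepsize $\gamma$ and a horizon $T>0$, we also define

$$\Delta_T=\max_{k\gamma\le T}\|x_k-X(k\gamma)\|.$$

## 3 Preliminary lemmas

### 3.1 Probabilistic framework and assumptions

Let $\mathcal F_k$ be the sigma-algebra generated by $e_0,\dots,e_{k-1}$. Then $x_k$ and $d_{k-1}$ are $\mathcal F_k$-measurable. Relations between random variables hold almost surely.

**Assumption 1** *$F$ is coercive, $\nabla F$ is $\beta$-Lipschitz, and $\nabla F(x_0)\neq0$.*

**Assumption 2** *$A(\cdot)$ is a locally Lipschitz majorant metric, and $\eta I\preceq A(\cdot)\preceq\nu I$ with $\eta>0$.*

**Assumption 3** *The stepsizes $\gamma_k\in(0,1]$ are deterministic. For some $C\le\frac14\sqrt{\eta/\nu}$ and every $k$,*

$$\mathbb E[e_k|\mathcal F_k]=0,\qquad \|e_k\|\le C\|\nabla F(x_k)\|.$$

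When $C\|\nabla F(x_k)\|>0$, the *shape* of the noise is the matrix $\Sigma_k\preceq I$ defined by

$$\mathbb E[e_ke_k^\top|\mathcal F_k]=C^2\|\nabla F(x_k)\|^2\,\Sigma_k.$$

**Assumption 4** *$C>0$, and there exist $\theta>0$, $\delta\ge0$ and $\mathcal F_k$-measurable scalars $\sigma_k\ge\theta$ such that, whenever $\nabla F(x_k)\neq0$,*

$$\sigma_k\Pi_k\preceq\Pi_k\Sigma_k\Pi_k\preceq(\sigma_k+\delta)\Pi_k.$$

### 3.2 Discussion on the assumptions

Assumptions 1–3 follow [2], with two additions. The metric is locally Lipschitz, and the relative noise is bounded almost surely, as in the experiments of [2], instead of in mean square.

In Assumption 4, $\delta$ measures the anisotropy of the noise orthogonally to the gradient. Suppose that $e_k=C\|\nabla F(x_k)\|u_k$, with $u_k$ independent of $\mathcal F_k$ and uniform on the unit sphere or on $\{\pm N^{-1/2}\}^N$. Then $\theta=1/N$ and $\delta=0$. By contrast, the componentwise multiplicative noise of [2, Eq. (107)] has shape $\Sigma_k=\frac13\operatorname{Diag}(b_k)^2$, which is anisotropic in general.

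### 3.3 Properties of the iterates

**Lemma 1** *Under Assumptions 1–3, $\|d_k\|\asymp\|\nabla F(x_k)\|$, the sequence $(F(x_k))_k$ is non-increasing, and*

$$\nabla F(x_k)^\top d_k=\nabla F(x_k)^\top n_k+e_k^\top d_k-\|d_k-n_k\|_{A_k}^2\ \ge\ \tfrac12\|d_k\|^2_{A_k}.\tag{5}$$

*Moreover, there is a constant $K_0$ such that $\|\nabla F(x_{k+1})\|\ge(1-K_0\gamma_k)\|\nabla F(x_k)\|$ and, when both gradients are non-zero,*

$$\|b_{k+1}-b_k\|+|||A_{k+1}-A_k|||\le K_0\gamma_k.\tag{6}$$

*Proof* The residual $g_k-A_kd_k$ is orthogonal to the search space, which contains $d_k$ and $g_k$. Hence

$$g_k^\top d_k=\|d_k\|_{A_k}^2,\qquad g_k^\top A_kd_k=\|g_k\|^2.\tag{7}$$

The Cauchy–Schwarz inequality then gives $\|g_k\|/\sqrt\nu\le\|d_k\|_{A_k}\le\|g_k\|/\sqrt\eta$. It follows that $\|d_k\|\asymp\|\nabla F(x_k)\|$ and

$$|e_k^\top d_k|\le2C\sqrt{\nu/\eta}\,\|d_k\|_{A_k}^2\le\tfrac12\|d_k\|^2_{A_k}.$$

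With (7), this proves the inequality in (5). The equality follows from (7) by expanding $\|d_k-n_k\|^2_{A_k}$.

By (2), (5) and $\gamma_k\le1$, we have $F(x_{k+1})\le F(x_k)$. The iterates thus stay in the compact set $\mathcal L$, on which $\nabla F$ is bounded and $A(\cdot)$ is Lipschitz. The remaining claims follow from $\|x_{k+1}-x_k\|\lesssim\gamma_k\|\nabla F(x_k)\|$. □

### 3.4 Two lemmas on the memory

Fix $\gamma>0$ such that $\tau:=K_0\gamma\le C^2$. We call iteration $k\ge1$ *slow* if $\nabla F(x_{k-1})\ne0$ and $\gamma_{k-1},\gamma_k\le\gamma$. The gradients at $x_k$ and $x_{k+1}$ are then non-zero as well.

When studying one slow iteration, we drop the index $k$. We write $g,e,d,n$ for $g_k,e_k,d_k,n_k$ **divided by** $\|\nabla F(x_k)\|$, so that

$$g=b+e,\qquad\|e\|\le C,\qquad n=A^{-1}b.$$

Let $I-Q$ be the $A$-projection on the line $\mathbb Rd_{k-1}$. Then $Q^2=Q$ and $AQ=Q^\top A$. We introduce the $\mathcal F_k$-measurable quantities

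$$\begin{gathered}p=(I-Q)n,\qquad r=b-Ap=Q^\top b,\qquad R=\|n-p\|_A^2\asymp\|r\|^2,\\ h=Qb,\qquad s=\|h\|_A,\qquad m=b^\top h=b^\top r=h^\top r,\\ w=C+\min_{t\in\mathbb R}\|n-tb\|_A.\end{gathered}$$

Here $p$ is the best approximation of $n$ along the memory, and $r$ is its residual. The number $s$ vanishes when the memory is parallel to the gradient. The number $w$ does not depend on the memory. It satisfies $C\le w\lesssim1$, and $w=C$ exactly when $b$ is an eigenvector of $A$. We shall use the identity

$$(\forall u\in\mathbb R^N)\quad(b+u)^\top Q(b+u)=m+u^\top(h+r)+u^\top Qu.\tag{8}$$

**Lemma 2** *Under Assumptions 1–3, if $C$ is small and iteration $k$ is slow, then $p=d_{k-1}/\|\nabla F(x_{k-1})\|+O(C)$. In particular, $p$ is a positive multiple of $d_{k-1}$ and $\|p\|\asymp1$. Moreover,*

$$C+s+\|r\|\asymp w,\qquad|m|\lesssim Cw.\tag{9}$$

*Proof* Keep the line $\mathbb Rd_{k-1}$ fixed, and regard $n,p,r,s,m,w$ as functions of $(b,A)$ on the set where $\frac12\le\|b\|\le2$ and $\eta I\preceq A\preceq\nu I$. They are Lipschitz, uniformly with respect to the line. We mark with a bar their values at

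$$(\bar g,\bar A)=\big(g_{k-1}/\|\nabla F(x_{k-1})\|,\ A_{k-1}\big).$$

By (6), $\|\bar g-b\|\le2C$ and $|||\bar A-A|||\le C^2$. By (7), $\bar p=d_{k-1}/\|\nabla F(x_{k-1})\|$ and $\bar m=0$. The claims on $p$ follow.

Let $q$ be the $\bar A$-projection of $\bar n$ on $\mathbb R\bar g$. This line lies in the previous search space, on which $\bar n$ projects to $\bar p$. Hence $q$ is also the $\bar A$-projection of $\bar p$ on $\mathbb R\bar g$, and

$$(\bar w-C)^2=\|\bar n-q\|_{\bar A}^2=\|\bar n-\bar p\|_{\bar A}^2+\|\bar p-q\|_{\bar A}^2.$$

Both $\|\bar p-q\|_{\bar A}/\|\bar p\|_{\bar A}$ and $\bar s/\|\bar g\|_{\bar A}$ equal the sine of the $\bar A$-angle between $\bar p$ and $\bar g$. Thus $\bar w-C\asymp\|\bar r\|+\bar s$. Removing the bars changes each term by $O(C)$, which proves the first part of (9).

Finally, $\bar g^\top Q\bar g=\bar m+O(C^2)=O(C^2)$. Identity (8) with $u=\bar g-b$ gives $|m|\lesssim C(s+\|r\|)+C^2\lesssim Cw$. □

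**Lemma 3** *In the setting of Lemma 2, let $L\ge1$. There exists $M_L$ such that, if $s\ge w/L$ and $w\ge M_LC$, then $d=\rho\,(p+tg)$ with $\rho\geq\frac12$ and*

$$\rho=1+O(C/w),\qquad t=\frac{m+e^\top(h+r)}{s^2}+O(C^2/w^2)=O(C/w).\tag{10}$$

*The implied constants may depend on $L$.*

*Proof* For $M_L$ large, $\|Qg\|_A^2=\|h+Qe\|_A^2=s^2(1+O(C/w))\ge s^2/2$. The vectors $p$ and $Qg$ form an $A$-orthogonal basis of the search space, so

$$d=\frac{g^\top p}{\|p\|_A^2}\,p+t_0\,Qg,\qquad t_0=\frac{g^\top Qg}{\|Qg\|_A^2}.$$

By (8) and (9), $t_0$ has the expansion claimed for $t$. Since $b^\top p=\|p\|_A^2$, the first coefficient is $1+O(C)$. Also, $g-Qg$ is a bounded multiple of $p$. Hence $d=\rho p+t_0g$ with $\rho=1+O(C/w)$, and we take $t=t_0/\rho$. □

**Remark 1** Lemma 3 displays the mechanism. The term $tb$ moves the memory inside the plane $\operatorname{span}\{b,p\}$. Only the second-order term $te$ can turn this plane, and its mean is $C^2\Sigma(h+r)/s^2$ to leading order. If the noise is isotropic, $\Sigma h$ stays in the plane. What remains is a multiple of the residual $r=b-Ap$, that is, a gradient step on the system $Ap=b$. The difficulty is that this expansion breaks down when $s$ or $w$ is small. For instance, the initialization $d_{-1}=0$ gives $s=O(C)$ at iteration $1$.

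## 4 Asymptotical analysis of SABRINA-MG

### 4.1 Stochastic majoration of the memory error

We measure the distance from $n$ to $\operatorname{span}\{b,d_{k-1}\}$ with a ridge penalty, which keeps it stable when this plane degenerates. For a constant $\Lambda\ge1$, let

$$W_k=\min_{\xi,\chi\in\mathbb R}\ \|A_k^{-1}b_k-\xi d_{k-1}-\chi b_k\|_{A_k}^2+\Lambda C^2\chi^2.\tag{11}$$

Set $S=s^2+\Lambda C^2$. Minimizing over $\xi$ leaves $\|n-p-\chi h\|_A^2+\Lambda C^2\chi^2=R-2\chi m+\chi^2S$. Therefore the optimal $\chi$ is $m/S$, and

$$W_k=R-m^2/S.\tag{12}$$

The error level in our results is

$$\zeta=C+\delta+\gamma/C^2.$$

Note that $\tau\le K_0\zeta C^2$, so the condition $\tau\le C^2$ holds when $\zeta$ is small.

**Proposition 1** *Under Assumptions 1–4, there exist constants $\Lambda$, $K$ and $c\in(0,1)$ such that, if $\zeta$ is small and iteration $k$ is slow,*

$$\mathcal E_k\le2W_k+KC^2,\tag{13}$$

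$$\mathbb E[W_{k+1}|\mathcal F_k]\le W_k+\frac{C^2}{w_k^2}\big(K\zeta^2-cW_k\big).\tag{14}$$

*Proof* **A bound valid in every state.** Let $P$ be the $A$-projection on the search space. The two terms of $d-n=(Pn-n)+PA^{-1}e$ are $A$-orthogonal. Since $n^\top AQg=r^\top g=m+r^\top e$, we get

$$\mathcal E_k\le R-G+C^2/\eta,\qquad G=\frac{(m+r^\top e)^2}{\|Qg\|_A^2}.\tag{15}$$

If $Qg=0$, the numerator vanishes too, and we set $G=0$. Taking $\chi=0$ in the definition of $W_{k+1}$ and using (6) gives $W_{k+1}\le\mathcal E_k+O(\tau)$. Thus, for a constant $K_1$ independent of $\Lambda$,

$$W_{k+1}\le R-G+K_1C^2.\tag{16}$$

**Choice of the constants.** By (9) and (12), with implied constants independent of $\Lambda$,

$$R-W_k\lesssim\frac{C^2(R+s^2+C^2)}{s^2+\Lambda C^2}\le\frac R\Lambda+C^2.$$

For $\Lambda$ large, this gives $R\le2W_k+O(C^2)$, and (13) follows from (15).

By (9), there are constants $K_2$ and $L_0\geq1$ such that $m^2\le K_2C^2w^2$, and such that $\max(s,C)\le w/L_0$ implies $\|r\|\gtrsim w$. In that situation, the decomposition $r=\Pi r+mb$ and Assumption 4 give, for $C$ small,

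$$r^\top\Sigma r\ge\theta\|r\|^2-O(Cw^2)\ge c_1w^2,\tag{17}$$

with $c_1>0$ independent of $\Lambda$. We now fix $\Lambda$, large enough for (13) and such that $\nu(K_2+c_1)/\Lambda\le c_1/2$. We then fix $L\ge L_0$ and $M\ge\max(L_0,M_L)$ such that

$$\frac{c_1}{2(L^{-2}+\Lambda M^{-2})}\ge K_1+1.\tag{18}$$

From here on, constants may depend on $\Lambda$, $L$ and $M$. We distinguish three $\mathcal F_k$-measurable cases.

**Case 1: $w<MC$.** By (9) and (16), $W_{k+1}\lesssim C^2$. Since $C\le w$ and $c<1$, the right-hand side of (14) is at least $KC^2/M^2$. So (14) holds for $K$ large.

**Case 2: $w\ge MC$ and $s<w/L$.** By the Cauchy–Schwarz inequality,

$$\|Qg\|_A^2\le(s+\sqrt\nu\,C)^2\le(1+\nu/\Lambda)S.$$

Moreover, $\mathbb E[(m+r^\top e)^2|\mathcal F_k]=m^2+C^2r^\top\Sigma r$. Using (17), the choice of $\Lambda$ and (18), we obtain

$$\mathbb E[G|\mathcal F_k]\ge\Big(1-\frac\nu\Lambda\Big)\frac{m^2+c_1C^2w^2}{S}\ge\frac{m^2}S+\frac{c_1C^2w^2}{2S}\ge\frac{m^2}{S}+(K_1+1)C^2.$$

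By (12) and (16), $\mathbb E[W_{k+1}|\mathcal F_k]\le W_k-C^2$. As $W_k\le R\lesssim w^2$, (14) holds for $c$ small.

**Case 3: $w\ge MC$ and $s\ge w/L$.** Here $s\asymp w$ and Lemma 3 applies. Let $\chi=m/S=O(C/w)$. The optimal residual in (11) is

$$v=n-p-\chi h=n-\xi p-\chi b,\qquad\text{with }\ \xi=1+O(C/w).$$

It satisfies $\|v\|_A^2\le W_k\le\|v\|_A^2+O(C^2)$. To bound $W_{k+1}$, we use the coefficient $\xi/\rho$ for $d$ and the coefficient $\chi-\xi t=O(C/w)$ for $b_{k+1}$. The reason for this choice is the exact identity

$$n-\frac\xi\rho\,d-(\chi-\xi t)\,b=v-\xi te.$$

We have $\|te\|\lesssim C^2/w$ and $\tau\lesssim C^2/w$. With (6), it follows that

$$\begin{aligned}W_{k+1}&\le(1+O(\tau))\,\|v-\xi te+O(\tau)\|_A^2+O(C^4/w^2)\\&\le W_k-2\xi t\,e^\top Av+O\big(\tau\|v\|+C^4/w^2\big).\end{aligned}\tag{19}$$

The product $\xi t$ has the same expansion (10) as $t$. Since $e$ is conditionally centered,

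$$\mathbb E[\xi t\,e^\top Av\,|\,\mathcal F_k]=\frac{C^2}{s^2}(h+r)^\top\Sigma Av+O\big(C^3\|v\|/w^2\big).\tag{20}$$

We now bound the main term from below. We have $Av=r-\chi Ah=r+O(C)$ and $p^\top Av=0$. As $b-h$ is a multiple of $p$,

$$b^\top Av=h^\top Av=m-\chi s^2=\Lambda C^2\chi=O(C^2).$$

Set $z=\Pi Av$. Then $z=Av+O(C^2)$ and $h^\top z=O(C^2)$. Since $b^\top h=m=O(C)$, we also have $h+r=\Pi h+z+O(C)$. Assumption 4 gives

$$z^\top\Sigma z\ge\theta\|z\|^2,\qquad(\Pi h)^\top\Sigma z=\sigma\,h^\top z+O(\delta\|z\|),$$

where $\sigma\le1$. Consequently,

$$(h+r)^\top\Sigma Av\ge\theta\|Av\|^2-O\big(\zeta\|v\|+C^2\big).\tag{21}$$

We combine (19)–(21), using $s\asymp w$ and $\tau\lesssim\zeta C^2/w^2$. For some constant $c_2>0$,

$$\mathbb E[W_{k+1}|\mathcal F_k]\le W_k+\frac{C^2}{w^2}\Big(-c_2\|v\|_A^2+O\big(\zeta\|v\|+\zeta^2\big)\Big).$$

Young's inequality and $W_k\le\|v\|_A^2+O(C^2)$ give (14). □

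### 4.2 General tracking theorem

**Theorem 1** *Under Assumptions 1–4, there is a constant $K$ with the following property. Suppose that $\gamma_j\le\gamma$ for all $j\ge k_0$, and let $\zeta=C+\delta+\gamma/C^2$. Then*

$$\big(\forall k\ge k_0+KC^{-2}\log(2+1/\zeta)\big)\qquad\mathbb E[\mathcal E_k|\mathcal F_{k_0}]\le K\zeta^2.\tag{22}$$

*Proof* By Lemma 1, $\mathcal E_k\lesssim1$. We may therefore assume that $\zeta$ is small and that $\nabla F(x_{k_0})\ne0$. Every iteration $j>k_0$ is then slow.

The rate $C^2/w_j^2$ in (14) is random, so we first find a time window on which it is nearly constant. By (6), there is a constant $K_3$ such that, for $j>k_0$,

$$C\le w_j\le K_3,\qquad|w_{j+1}-w_j|\le K_3\zeta C^2.$$

Let $H=64\,c^{-1}C^{-2}\log(1/\zeta)$, so that $Hw_j^2\ge8$. For $k>k_0+1+HK_3^2$, define the stopping time

$$\iota=\min\{j>k_0:\ k-j\le Hw_j^2\}.$$

It satisfies $k_0+1<\iota\le k$. For $\iota-1\le j\le k$, we have $|j-\iota|\le Hw_\iota^2$. Since $\zeta\log(1/\zeta)$ is small, this gives

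$$|w_j-w_\iota|\le K_3\zeta C^2Hw_\iota^2\le w_\iota/2.$$

By minimality of $\iota$, we have $k-\iota+1>Hw_{\iota-1}^2\ge Hw_\iota^2/4$. Hence $k-\iota\ge Hw_\iota^2/8$.

Work on the event $\{\iota=i\}\in\mathcal F_i$, and let $a=cC^2/(4w_i^2)\in(0,1)$, which is $\mathcal F_i$-measurable. For $i\le j<k$, (14) yields

$$\mathbb E[W_{j+1}|\mathcal F_j]\le(1-a)W_j+O(a\zeta^2).$$

Since $a(k-i)\ge2\log(1/\zeta)$ and $W_i\lesssim1$, induction gives, on this event,

$$\mathbb E[W_k|\mathcal F_i]\le e^{-a(k-i)}W_i+O(\zeta^2)=O(\zeta^2).$$

Summing over the events $\{\iota=i\}$ and using (13) proves (22). □

**Remark 2** When $\delta=0$ and $\gamma\le C^3$, the bound (22) is of order $C^2$, and this order is optimal. Indeed, (4) implies $d_{k-1}^\top A_k(d_k-n_k)=d_{k-1}^\top e_k$. Hence $\mathbb E[\mathcal E_k|\mathcal F_k]\ge\theta C^2/\nu$ whenever $\Sigma_k\succeq\theta I$ and $k\geq1$.

**Corollary 1** *Under Assumptions 1–4 with $\gamma_k\equiv\gamma$, for every $T>0$ there is a constant $K_T$ such that*

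$$\mathbb E[\Delta_T]\le K_T\,\zeta\log(2+1/\zeta).$$

*Proof* The iterates and the flow (3) both stay in $\mathcal L$, where $A^{-1}\nabla F$ is bounded and Lipschitz. The error $u_k=\|x_k-X(k\gamma)\|$ thus satisfies

$$u_{k+1}\le(1+O(\gamma))\,u_k+O\big(\gamma\sqrt{\mathcal E_k}+\gamma^2\big).$$

By Gronwall's lemma, $\Delta_T\le K_T\big(\gamma+\gamma\sum_{k<\lfloor T/\gamma\rfloor}\sqrt{\mathcal E_k}\big)$. The indices $k<KC^{-2}\log(2+1/\zeta)$ contribute $O(\gamma C^{-2}\log(2+1/\zeta))$. For the others, $\mathbb E\sqrt{\mathcal E_k}\lesssim\zeta$ by Theorem 1. □

### 4.3 Convergence rate analysis

We return to the vanishing stepsizes of [2], with a fixed noise level $C$.

**Theorem 2** *Let Assumptions 1–4 hold, with $\gamma_k\to0$ and $\Gamma_k=\sum_{i<k}\gamma_i\to+\infty$. Suppose that, for some $\mu>0$,*

$$(\forall x\in\mathcal L)\quad\nabla F(x)^\top A(x)^{-1}\nabla F(x)\ge2\mu\,(F(x)-F^*).\tag{23}$$

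*Then, for a constant $K$,*

$$\limsup_{k\to+\infty}\frac{\log\mathbb E[F(x_k)-F^*]}{\Gamma_k}\le-2\mu\big(1-K(C^2+\delta^2)\big).\tag{24}$$

*The same bound holds almost surely without the expectation.*

*Proof* Define

$$Y_k=\frac{\nabla F(x_k)^\top d_k-\frac{\gamma_k}2\|d_k\|_{A_k}^2}{\nabla F(x_k)^\top n_k},$$

with $Y_k=1$ at a stationary point, where $F=F^*$ by (23). By Lemma 1, $0\le Y_k\lesssim1$. By (2) and (23),

$$F(x_{k+1})-F^*\le e^{-2\mu\gamma_kY_k}\,(F(x_k)-F^*).\tag{25}$$

Away from stationary points, (5) gives

$$Y_k\ge1+\frac{e_k^\top n_k}{\nabla F(x_k)^\top n_k}-O(\mathcal E_k+C^2+\gamma_k),$$

and the fraction is conditionally centered. We apply Theorem 1 with $\gamma=C^3$. It provides integers $J$ and $k_1$ such that

$$(\forall k\ge k_1)\quad\mathbb E[Y_k|\mathcal F_{k-J}]\ge1-K(C^2+\delta^2).\tag{26}$$

The variables $Z_k=Y_k-\mathbb E[Y_k|\mathcal F_{k-J}]$ are bounded and $\mathcal F_{k+1}$-measurable. Along each residue class modulo $J+1$, they are martingale differences. Hoeffding's lemma [7] states that a centered variable with $|Z|\le B$ satisfies $\mathbb Ee^{tZ}\le e^{t^2B^2/2}$. We use Hölder's inequality over the $J+1$ classes, and then this lemma conditionally within each class. This gives

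$$\log\mathbb E\exp\Big(-2\mu\sum_{i=k_1}^{k-1}\gamma_iZ_i\Big)\le O\Big(\mu^2(J+1)\sum_{i<k}\gamma_i^2\Big)=o(\Gamma_k).$$

Together with (25) and (26), this proves (24).

For the almost sure statement, apply Markov's inequality and the Borel–Cantelli lemma at the indices where $\Gamma_k$ first exceeds each integer. The monotonicity of $(F(x_k))_k$ covers the other indices. □

The exponent $2\mu$ is the one that (23) guarantees for the full-space flow (3). If $F$ is $\alpha$-strongly convex, (23) holds with some $\mu\ge\alpha/\nu$, whereas the exponent of [2, Th. 2] is always smaller than $2\alpha/\nu$. For a quadratic function with its Hessian as metric, $\mu=1$ while $\alpha/\nu$ is the inverse of the condition number. As $C$ and $\delta$ tend to zero, the guaranteed exponent thus improves by the whole condition number.

### 4.4 Necessity of the noise and of its isotropy

Corollary 1 gives convergence to the flow when $\gamma/C^2$ and $\delta$ tend to zero with $C$. We now show that neither requirement can be dropped.

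**Theorem 3** *Consider a sequence of runs of (4) with constant stepsizes and the same $F$, $A(\cdot)$, $x_0$ and $d_{-1}$. Let them satisfy Assumptions 1–3, with $(\gamma,C)\to(0,0)$. Suppose that one of the following holds.*

*(i) The ratio $C^2/\gamma$ is bounded. The $A_0$-projection of $n_0$ on $\operatorname{span}\{b_0,d_{-1}\}$ is neither equal to $n_0$ nor parallel to $b_0$.*

*(ii) The ratio $C^2/\gamma$ tends to $+\infty$. The noise has shape $\Sigma_k=\Sigma(x_k)$ for a fixed map $\Sigma$ continuous at $x_0$, and*

$$\Sigma(x_0)\,\Pi_0n_0\notin\operatorname{span}\{b_0,n_0\}.\tag{27}$$

*Then $\liminf\mathbb E[\Delta_T]>0$ for every $T>0$.*

*Proof* In this proof, constants may depend on all the data common to the runs. Suppose, after extracting a subsequence, that $\mathbb E[\Delta_T]\to0$.

In case (i), we replace the bound $C$ by $\max(C,\sqrt{K_0\gamma})$. This leaves the runs unchanged and keeps $C^2=O(\gamma)$. In both cases we may then assume that $C$ is small and that every iteration $k\ge1$ is slow.

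**Step 1: following the flow forces $\mathcal E_k$ to be small on average.** Let $\ell=\lfloor T/\gamma\rfloor$. Taylor's formula and (5) give

$$F(x_0)-F(x_\ell)=\gamma\sum_{k<\ell}\nabla F(x_k)^\top n_k-\gamma\sum_{k<\ell}\|\nabla F(x_k)\|^2\mathcal E_k+O(C+\gamma).$$

The left-hand side and the first term on the right both converge in $L^1$ to $F(x_0)-F(X(T))$. By Lemma 1, $\|\nabla F(x_k)\|\gtrsim1$ for $k\le\ell$. Therefore

$$\gamma\sum_{k<\ell}\mathbb E[\mathcal E_k]\to0.\tag{28}$$

**Step 2: the search plane turns slowly.** For orthonormal $b$ and $y$, let $\mathcal D(b,A,y)$ be the $A$-projection of $A^{-1}b$ on $\operatorname{span}\{b,y\}$. This map is Lipschitz.

In case (i), let $d_*$ be the $A_0$-projection of $A_0^{-1}b_0$ on $\operatorname{span}\{b_0,d_{-1}\}$. In case (ii), let $d_*=A_0^{-1}b_0$. In both cases $\Pi_0d_*\ne0$. Set

$$a=\tfrac12\|\Pi_0d_*\|,\qquad y_*=\Pi_0d_*/\|\Pi_0d_*\|,$$

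so that $\mathcal D(b_0,A_0,y_*)=d_*$.

For $\varepsilon\in(0,T/2]$, take a smooth function $\varphi:\mathbb R^N\to[0,2]$ with $\varphi(y_*)=1$, supported in the ball of center $y_*$ and radius $\varepsilon$. When $\|\Pi_kp_k\|\ge a$, define

$$y_k=\Pi_kp_k/\|\Pi_kp_k\|,\qquad\varphi_k=\varphi(y_k).$$

Otherwise set $\varphi_k=0$.

Suppose that $1\le k\le\varepsilon/\gamma$ and $\varphi_k>0$. Then $\|h\|\ge\operatorname{dist}(b,\mathbb Rp)=\|\Pi p\|/\|p\|\gtrsim1$, so Lemma 3 applies with $s\asymp w\asymp1$. Lemmas 2 and 3 give

$$\mathcal D(b,A,y_k)=p+(m/s^2)h=p+O(C),\qquad d=p+O(C),\qquad p_{k+1}=d+O(C).$$

By (6), $(b,A,y_k)$ is within $O(\varepsilon)$ of $(b_0,A_0,y_*)$. Hence $p$, $d$ and $p_{k+1}$ all equal $d_*+O(\varepsilon+C)$, with constants independent of $\varepsilon$. We fix $\varepsilon$ so small that, for $C$ small, this implies $\|\Pi_{k+1}p_{k+1}\|\ge a$. In case (i), where $d_*\ne A_0^{-1}b_0$, we also require it to imply $\mathcal E_k\gtrsim1$.

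Now $p_{k+1}$ is a positive multiple of $p+t(b+e)$. So $y_{k+1}$ is the unit vector along $\Pi p+t\Pi e+O(\gamma)$. By (10),

$$y_{k+1}-y_k=\frac{m+e^\top(h+r)}{s^2\|\Pi p\|}\,(\Pi-y_ky_k^\top)\,e+O(C^3+\gamma)=O(C^2).\tag{29}$$

Consequently, for some constant $K$,

$$(\forall\,1\le k\le\varepsilon/\gamma)\quad\varphi_{k+1}-\varphi_k\ge-KC^2.\tag{30}$$

This inequality also holds when $\varphi_k=0$, because $\varphi_{k+1}\ge0$.

**Step 3: case (i).** Here $d_{-1}$ is not parallel to $b_0$, so $d_0/\|\nabla F(x_0)\|=d_*+O(C)$. Hence $p_1=d_*+O(C)$ and $\varphi_1=1+O(C)$. By (30) and $C^2=O(\gamma)$, there is $\varepsilon'\in(0,\varepsilon]$ such that $\varphi_k>0$ for all $1\le k\le\varepsilon'/\gamma$. For these indices $\mathcal E_k\gtrsim1$, which contradicts (28).

**Step 4: case (ii).** When $\varphi_k>0$, (29) and $\gamma=o(C^2)$ give

$$\mathbb E[y_{k+1}-y_k|\mathcal F_k]=C^2V+o(C^2),\qquad V=\frac{(\Pi-y_ky_k^\top)\,\Sigma\,(h+r)}{s^2\|\Pi p\|}.\tag{31}$$

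The vector $V$ is a continuous function of $(b,A,p,\Sigma)$ near $(b_0,A_0,d_*,\Sigma(x_0))$. At that point, $r=0$ and

$$h=b_0-\frac{d_*}{b_0^\top d_*}=-\frac{\Pi_0d_*}{b_0^\top d_*}.$$

The kernel of $\Pi_0-y_*y_*^\top$ is $\operatorname{span}\{b_0,n_0\}$. By (27), the value $V_*$ of $V$ at that point is therefore non-zero. We choose $\varphi$ such that $\nabla\varphi(y_*)^\top V_*>0$.

By Lemma 2 and (6), $\|p_k-d_*\|\lesssim\sqrt{\mathcal E_{k-1}}+k\gamma+C$. By continuity, there exist $\varepsilon'\in(0,\varepsilon]$ and $c'>0$ with the following property, far enough along the sequence of runs. If $1\le k\le\varepsilon'/\gamma$ and $\mathcal E_{k-1}\le\varepsilon'$, then $\varphi_k>0$ and

$$\mathbb E[\varphi_{k+1}-\varphi_k|\mathcal F_k]\ge c'C^2.$$

When $\mathcal E_{k-1}>\varepsilon'$, we use (30) instead. Summing over $k$, and using Markov's inequality and (28), we obtain

$$2\ge C^2\sum_{1\le k\le\varepsilon'/\gamma}\Big(c'-\frac{c'+K}{\varepsilon'}\,\mathbb E[\mathcal E_{k-1}]\Big)=\frac{C^2}\gamma\big(c'\varepsilon'-o(1)\big).$$

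The right-hand side tends to $+\infty$, a contradiction. □

**Corollary 2** *Let $F$ be coercive with a $\beta$-Lipschitz gradient. For non-stationary $x$, let $\Pi(x)$ be the orthogonal projection on $\nabla F(x)^\perp$. Consider a noise as in Assumption 3 with shape $\Sigma_k=\Sigma(x_k)$, where $\Sigma$ is continuous and $\Pi\Sigma\Pi\succeq\theta\Pi$ outside the stationary points, for some $\theta>0$. Let $(\gamma,C)\to(0,0)$ along a sequence of positive values, with constant stepsizes. The following statements are equivalent:*

*(a) $\mathbb E[\Delta_T]\to0$ for every $T>0$, every metric satisfying Assumption 2, every non-stationary $x_0$ and every $d_{-1}$;*

*(b) $C^2/\gamma\to+\infty$, and $\Pi(x)\Sigma(x)\Pi(x)$ is a multiple of $\Pi(x)$ at every non-stationary $x$.*

*Proof* Corollary 1 with $\delta=0$ shows that (b) implies (a).

Conversely, assume (a). Fix $x_0$ and a unit vector $y\perp b_0$. The matrix $I+b_0y^\top+yb_0^\top+yy^\top$ is positive definite. Let $A\succeq\beta I$ be a multiple of its inverse. By the descent lemma, $A$ is a constant majorant metric, and $n_0$ is parallel to $b_0+y$.

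The condition on $d_{-1}$ in Theorem 3(i) then holds outside the union of a hyperplane and of the plane $\operatorname{span}\{b_0,y\}$. Since $N\ge3$, it can be satisfied. Hence $C^2/\gamma$ has no bounded subsequence.

Theorem 3(ii) now forces $\Sigma(x_0)y\in\operatorname{span}\{b_0,y\}$. Every unit vector $y\perp b_0$ is thus an eigenvector of $\Pi_0\Sigma(x_0)\Pi_0$, which proves (b). □

### 4.5 Link to existing works

For deterministic subspace MM methods, Chouzenoux and Pesquet [4, Prop. 2] place their bound on the contraction factor between the values for the gradient direction and for the full space. They suggest that the latter can be approached when the subspace captures the main eigendirections of the metric. Theorems 1 and 2 exhibit a regime in which a plane provably recovers the full-space behaviour, with no such spectral condition. The stochastic analyses [2, 5, 6] establish convergence from descent inequalities, in which the noise is an error to be controlled. To our knowledge, the direction selected by the memory in (4) had not been identified.

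Knyazev and Lashuk [8] show that adversarial variable preconditioning can remove all benefit from the memory of conjugate gradient methods. They also observe numerically that random preconditioning can help. Random Pursuit [13] minimizes a function by line searches along independent random directions. In (4), the random part of the search direction has relative size at most $C$, and its useful effect is generically of second order. Orr and Leen [11] obtain Newton-like steps from a momentum matrix designed to invert the Hessian. No such recursion is built into (4), as Theorem 3(i) confirms.

The separation between a fast memory and a slow iterate is that of two-time-scale stochastic approximation [1], with the noise variance in the role of the fast stepsize. In (31), $h$ is a negative multiple of $y_k$ up to $O(C)$. Its contribution has the form of Oja's rule [10] with the sign reversed, which pulls the plane towards the least noisy directions. A noise-induced drift that is harmless under isotropy and harmful otherwise also appears in microcanonical Langevin sampling [12].

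## 5 Application to a quadratic example

Take $N=3$, $A=\operatorname{Diag}(1,2,3)$, $F(x)=\frac12\|x\|_A^2$, $x_0=(1,1,1)$ and $d_{-1}=0$. Then $\nabla F(x_0)=(1,2,3)$ and $n_0=(1,1,1)$. The MM flow is the Newton flow $X(t)=e^{-t}x_0$. Let $\gamma\to0$.

*Isotropic noise.* Let the noise be uniform on the sphere of radius $C\|\nabla F(x_k)\|$, with $C=\gamma^{1/3}$. Corollary 1 gives $\mathbb E[\Delta_T]=O(\gamma^{1/3}\log(1/\gamma))$. The trajectory converges to the straight line leading to the minimizer.

*Componentwise noise.* Take the noise of [2, Eq. (107)], with the same $C$. The vector $\Pi_0n_0$ is parallel to $(4,1,-2)$, so $\Sigma(x_0)\Pi_0n_0$ is parallel to $(4,4,-18)$. This is not orthogonal to the normal $(1,-2,1)$ of $\operatorname{span}\{b_0,n_0\}$. By Theorem 3(ii), the trajectory does not converge to the Newton flow.

*Exact gradients.* For every $\gamma$, the search space at iteration $1$ is spanned by $(1,2,3)$ and $(1,4,9)$. Hence $d_1$ tends to the $A$-projection of $n_0$ on this plane, which is $(65,92,81)/83$. This vector is neither $n_0$ nor parallel to $b_0$. The proof of Theorem 3(i) applies with this plane, Step 3 starting at $k=2$. Again, the trajectory does not converge to the Newton flow.

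## 6 Conclusion

When the stepsize is much smaller than the variance of a weak isotropic noise, the memory of SABRINA-MG learns the full MM direction in $O(C^{-2}\log(1/C))$ iterations and then tracks it. With less noise, or with a noise of another shape, it does not in general.

These results describe the damped algorithm. They do not claim that adding noise is cheaper than running the undamped deterministic method. In particular, our constants depend on the conditioning of the metric and, through $\theta\le1/(N-1)$, on the dimension. It remains open to find their sharp form, to describe the limiting direction under anisotropic noise, and to decide whether a longer memory removes the need for isotropy.
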